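# Contractive Active Subspaces: Towards Globally Optimal Low-Rank Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nuclear Norm Regularization, Approximation Scheme, Robust PCA, Low-Rank Representation.

## Abstract

We study nuclear norm regularized problems whose solution is restricted to rank $r$. For robust PCA, Liu & Yan (2012) bounded the optimality gap of their active subspace algorithm by a quantity that the algorithm does not control. We give an algorithm whose gap is prescribed in advance. On every input, it returns a solution of rank at most $r$ whose objective exceeds the global optimum by at most $\theta$ times the optimal *loss term*, plus an exponentially small amount. No fraction of the nuclear norm is lost. For robust PCA the running time is $2^{\mathrm{poly}(r/\theta)}$ times an almost linear function of the number of entries. The guarantee also holds with dictionaries on both sides and with mixed-norm losses, so it covers low-rank representation. The main tool is a short list of low-dimensional subspaces into which a low-rank matrix can be moved without increasing any singular value.

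## 1 Introduction

Learning a low-rank matrix from corrupted data is a basic task in data analysis. Robust principal component analysis (RPCA) (Candès et al., 2011) and low-rank representation (LRR) (Liu et al., 2010) are both instances of the nuclear norm regularized problem

$$\min_{X,E}\ \|X\|_*+\lambda\|E\|_\ell,\quad\text{s.t.}\quad D=\mathcal A(X)+E,\tag{1}$$

where $X\in\mathbb R^{m\times n}$, $D\in\mathbb R^{m'\times n'}$ and $\mathcal A(X)=A_1XA_2^T$. In RPCA, $A_1$ and $A_2$ are identities and the loss is the entrywise $\ell_1$-norm. In LRR, $A_1$ is a dictionary, $A_2=I$, and the loss is the $\ell_{2,1}$-norm.

To obtain a compact solution, Liu & Yan (2012) write $X=QJ$, where the $r$ columns of $Q$ span an *active subspace*:

$$\min_{Q,J,E}\ \|J\|_*+\lambda\|E\|_\ell,\quad\text{s.t.}\quad D=\mathcal A(QJ)+E,\ \ Q^TQ=I.\tag{2}$$

This problem is non-convex. Their main theorem concerns RPCA, and compares the value $f^*$ reached by an alternating direction method with the global minimum $f^g$ of (2):

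$$f^*\le f^g+c_1\varepsilon_1+mn\varepsilon.\tag{3}$$

Here $\varepsilon$ is the stopping tolerance, $c_1\ge\|D\|_1+\lambda mn\|D\|$, and $\varepsilon_1$ is the distance between two multipliers at termination. The user cannot choose $\varepsilon_1$, and its smallness is supported only by experiments. Moreover, (3) can fail as stated (Section 3.1.3). For LRR they give no bound.

The later global guarantees that we know of omit the regularizer or use a squared loss. For unregularized entrywise $\ell_p$ approximation, a factor $1+\theta$ is achievable in time $(mn)^{\mathrm{poly}(r/\theta)}$ on polynomially bounded integer inputs, for $p<2$ (Ban et al., 2019a) and for even $p$ (Anderson et al., 2026). For $1\le p<2$, Mahankali & Woodruff (2021) reduce the time to $2^{\mathrm{poly}(r/\theta)}+\mathrm{poly}(mn)$ by allowing rank $3r$ or an additive error proportional to $\|D\|_p$. Their bound under a subspace constraint is also additive. Clarkson & Woodruff (2015) treat the unregularized $\ell_{2,1}$ loss, and Ban et al. (2019b) treat a regularized weighted squared loss.

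The regularizer is an obstacle because it measures the factors in a different geometry from the loss. A rounding step that is negligible for one can be large for the other. We overcome this by changing a solution only through maps $X\mapsto P_1XP_2^T$, where $P_1,P_2$ are Euclidean contractions that fix the current approximation. Our contributions are as follows.

- For any prescribed $\theta$ and $\varepsilon$, we replace (3) by
$$f^*\le f^g+\theta\lambda\|E^g\|_\ell+\varepsilon,$$
where $E^g$ is the residual of a global optimum. This holds for every $r$ and $\lambda$, for both RPCA and LRR, and without assumptions on the data.
- We minimize the loss to within a factor $1+\theta$, plus $\varepsilon$, under *exact* upper bounds on the nuclear norm or on each singular value.

Section 2 fixes the notation, Section 3 presents the algorithm and results, and Section 4 concludes. The proofs are in the appendices.

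## 2 Summary of Notations

We write $|u|$ for the Euclidean norm, $\|M\|$ for the spectral norm, $\sigma_i(M)$ for the $i$-th largest singular value, and $\Pi_{\mathcal F}$ for the orthogonal projector onto $\mathcal F$. A *contraction* is a linear map of spectral norm at most one.

Fix rationals $p,q\in[1,\infty)$. For a matrix with columns $E_j$, let

$$\|E\|_\ell=\Big(\sum_j\|E_j\|_q^p\Big)^{1/p}.$$

RPCA has $(q,p)=(1,1)$ and LRR has $(q,p)=(2,1)$. Each occurrence of "poly" denotes a fixed polynomial that depends only on $p,q$. Put

$$e(X)=\|D-\mathcal A(X)\|_\ell,\qquad f(X)=\|X\|_*+\lambda e(X).$$

Problem (2) is the minimization of $f$ over matrices of rank at most $r$. We output rational factors of such a matrix, from which $Q$ and $J$ follow by orthonormalization. We assume that $D,A_1,A_2$ are nonzero.

Let $\mathcal H_i$ be the row space of $A_i$. Replacing $X$ by $\Pi_{\mathcal H_1}X\Pi_{\mathcal H_2}$ preserves $e(X)$ and increases no singular value. We therefore work in $\mathcal H_1\otimes\mathcal H_2$, the matrices with columns in $\mathcal H_1$ and rows in $\mathcal H_2$. These two spaces carry the norms

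$$N_1(u)=\|A_1u\|_q,\qquad N_2(v)=\|A_2v\|_p,$$

and $\|\mathcal A(uv^T)\|_\ell=N_1(u)N_2(v)$. For a norm $N$, its dual is $N^\circ$, and $N(U)$ is the largest norm of a column of $U$.

Let $\kappa\ge4$ satisfy $\kappa^{-1}|u|\le N_i(u)\le\kappa|u|$ on $\mathcal H_i$. After rescaling the data, $\kappa$ can be taken to be $O(m'+n')$ times the larger condition number of $A_1,A_2$ on their row spaces. All inputs, including the tolerances, are rational with total bit length $L$.

We use two classical tools.

- **(T1)** The ellipsoid method (Grötschel et al., 1988). Consider a feasible convex program whose functions can be evaluated in polynomial time, and whose domain and Lipschitz constants are bounded by $2^b$. In time polynomial in its size and $b$, one finds a rational point that satisfies the linear equations exactly, and misses the inequalities and the optimal value by at most $2^{-b}$.
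- **(T2)** Real algebraic solving (Renegar, 1992). Consider $\mathrm{poly}(v)$ quadratic constraints in $v$ variables, with $b$-bit coefficients and solutions bounded by $2^b$. In time $2^{\mathrm{poly}(v)}\mathrm{poly}(b)$, one decides feasibility and, if feasible, finds a rational point within $2^{-b}$ of a solution.

## 3 Algorithms and Analysis

### 3.1 Solving RPCA and LRR by Contractive Active Subspaces

#### 3.1.1 Our Algorithm

The algorithm keeps a reference matrix $B_k$ of rank at most $r$. An optimal solution differs from $B_k$ by a product of two factors with $d=2r$ columns. We guess a small surrogate for the loss as a function of the left factor. We then solve convex programs for the left factor, and afterwards for the right factor.

The resulting matrix may have too large a rank and nuclear norm. Both are repaired in a small *cell* around it, a parallelepiped of dimension $\mathrm{poly}(r)$ defined in Appendix C.

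---

**Algorithm 1** Solving problem (2) by contractive active subspaces

**Parameters:** $\theta,\varepsilon\in(0,1)$, $d=2r$, $M=33d^3$, and $\eta=\theta/\mathrm{poly}(r)$ as chosen in Appendix C.

**Initialize:** $B_0=0$, which is the first candidate. Let $\tau_0\in[\|D\|_\ell,4\|D\|_\ell]$ be a power of two, let $\tau_k=2^{-k}\tau_0$, and let $K\ge0$ be least with $\lambda\tau_K\le\varepsilon$.

**for** $k=0,\dots,K$ **do**

1. Put $R=(D-\mathcal A(B_k))/\tau_k$. Collect the pairs $(\tilde R,\tilde Y)$ from $\lceil\log_2(100(K+1))\rceil$ independent runs of Lemma 3.1.
2. For each pair, apply Lemma 3.2 to $N_1$, the column space of $B_k$, and $h(U)=\|\tilde R-A_1U\tilde Y^T\|_\ell$. This gives pairs $(\mathcal Q_1,\hat U)$.
3. For each of these, apply Lemma 3.2 to $N_2$, the row space of $B_k$, and $h(V)=\|R-2\mathcal A(\hat UV^T)\|_\ell$. This gives pairs $(\mathcal Q_2,\hat V)$.
4. For each outcome, form the cell in $\mathcal Q_1\otimes\mathcal Q_2$ around $\hat X=B_k+2\tau_k\hat U\hat V^T$. Use (T2) to minimize the nuclear norm over its matrices of rank at most $r$. Record the result, if any, as a candidate.
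5. Let $B_{k+1}$ be the candidate of smallest loss found so far.

**end for**

**Output:** the candidate $X^*$ with the smallest value of $f$.

---

#### 3.1.2 Analysis

The first lemma supplies the surrogates.

**Lemma 3.1** *Let $\|R\|_\ell\le1$ and $M\ge1$. A randomized procedure lists $2^{\mathrm{poly}(dM/\eta)}$ pairs $(\tilde R,\tilde Y)\in\mathbb R^{m'\times s}\times\mathbb R^{s\times d}$, where $s=\mathrm{poly}(dM/\eta)$ and the columns of $\tilde Y$ have $\ell_p$-norm $O(d)$. Fix any $Y\in\mathbb R^{n'\times d}$ whose columns have $\ell_p$-norm at most $2$. With probability at least $1/2$, some listed pair satisfies*

$$\big|\,\|\tilde R-W\tilde Y^T\|_\ell-\|R-WY^T\|_\ell\,\big|\le\eta$$

*for all $W$ whose columns have $\ell_q$-norm at most $M$.*

The second lemma is the main step. It holds for an arbitrary norm.

**Lemma 3.2** *Let $N$ be a norm on a rational subspace $\mathcal H$ with $\kappa^{-1}|u|\le N(u)\le\kappa|u|$. Let $\mathcal F\subseteq\mathcal H$ be a rational subspace of dimension at most $d$. Let $h:\mathcal H^d\to\mathbb R$ be convex and $\Lambda$-Lipschitz for $N$, with $\Lambda\ge1$. Assume that $N$ and $h$ can be evaluated in polynomial time.*

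*For $\eta\in(0,1)$, one can list pairs $(\mathcal Q,\hat U)$ by solving $2^{\mathrm{poly}(d/\eta)}(\log\kappa)^d$ polynomial-time tasks, each giving at most one pair. Each $\mathcal Q$ is a subspace of dimension at most $4d^3$ containing $\mathcal F$ and the columns of $\hat U$, and $N(\hat U)\le33d^3$. For every $U\in\mathcal H^d$ with $N(U)\le1$, there are a listed pair and a contraction $P:\mathcal H\to\mathcal Q$ such that*

$$P|_{\mathcal F}=I,\qquad N(PU-\hat U)\le\mathrm{poly}(d)\,\eta,\qquad h(\hat U)\le h(U)+\Lambda\,\mathrm{poly}(d)\,\eta.$$

Applying it on both sides gives the guarantee for one iteration.

**Lemma 3.3** *Fix $X$ of rank at most $r$, and suppose that $e(X),e(B_k)\le\tau_k$. With probability at least $1-0.01/(K+1)$, some cell of iteration $k$ has both of the following properties:*

1. *It contains a matrix $X'$ with $\sigma_i(X')\le\sigma_i(X)$ for every $i$.*
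2. *Each of its elements has loss at most $e(X)+\theta\tau_k/8$.*

Our main theorem follows.

**Theorem 3.1** *Let $(Q^g,J^g,E^g)$ be a globally optimal solution to (2), with value $f^g$. Algorithm 1 returns a feasible solution whose value satisfies, with probability at least $0.99$,*

$$f^*\le f^g+\theta\lambda\|E^g\|_\ell+\varepsilon.\tag{4}$$

*It uses $2^{\mathrm{poly}(r/\theta)}(\log\kappa)^{4r}\mathrm{poly}(L)$ bit operations. For RPCA with integer $D$ and input numbers of at most $b$ bits, it can be implemented in $2^{\mathrm{poly}(r/\theta)}(mn)^{1+o(1)}\mathrm{poly}(b)$ bit operations.*

Since $(\log\kappa)^{4r}\le2^{4r^2+(\log\log\kappa)^2}$, the general bound is $2^{\mathrm{poly}(r/\theta)}\mathrm{poly}(L)$ for polynomially conditioned dictionaries. For arbitrary dictionaries it is polynomial in $L$ when $r$ and $\theta$ are fixed, with a degree independent of $\theta$.

We can also compare with the convex problem.

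**Theorem 3.2** *Let $X^o$ solve (1) with value $f^o$ and singular values $\sigma_i$, and let $X^o_r$ be its rank-$r$ truncation. Whenever (4) holds,*

$$f^o\le f^*\le f^o+\theta\lambda\|E^g\|_\ell+\varepsilon+\lambda\|\mathcal A(X^o-X_r^o)\|_\ell-\sum_{i>r}\sigma_i.$$

*For RPCA, $\|\mathcal A(X^o-X^o_r)\|_\ell\le(mn\sum_{i>r}\sigma_i^2)^{1/2}$.*

#### 3.1.3 Connections to Previous Results

**The bound of Liu & Yan.** In (4), the chosen number $\theta\lambda$ replaces the uncontrolled $\varepsilon_1$ of (3). Its coefficient is smaller, since $\|E^g\|_1\le\|D\|_1<c_1$.

Some change to their algorithm is necessary. Take $D=\mathrm{diag}(0,1)$, $r=1$, $\lambda=2$ and penalty growth factor $2$. Their iteration starts from $J=0$, where $Q=(1,0)^T$ is an admissible update. With this choice, $J$ stays zero. The $(2,2)$ entry of $E$ takes the values $0,\frac12,1,1$, and that of the multiplier takes $1,2,2,2$. The run stops with $\varepsilon_1=0$ and $f^*=2$, although $f^g\le1$. The faulty step is in the proof of their Lemma 3.2, which identifies $QQ^T$ with the projector onto the whole column space of the working matrix.

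**The dependence on $\theta$.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, (4) cannot be achieved in time polynomial in $L$ and $1/\theta$, even for RPCA with $r=1$. Gillis & Vavasis (2018) show that the optimal rank-one $\ell_1$ error of a $\pm1$ matrix is NP-hard to compute and is attained by $\pm1$ factors. With $\lambda=4mn$ and $\theta=1/(4mn)$, (4) identifies this integer as $\lfloor f^*/\lambda\rfloor$.

**Approximation schemes.** Bound (4) implies $f^*\le(1+\theta)f^g+\varepsilon$. It is much stronger when corruptions are few, because $\theta f^g$ can then exceed the entire loss term.

Several ingredients are borrowed. Guessing a solution on a sample goes back to Arora et al. (1999), and guessing a sketched factor is the method of Ban et al. (2019a). Lemma 3.1 adapts the multiple-regression coresets of Woodruff & Yasuda (2024), including their splitting by magnitude. Refining a coarse solution appears in Mahankali & Woodruff (2021) and Anderson et al. (2026), and the latter also use Auerbach bases. The proof of Lemma 3.2 uses barycentric spanners (Awerbuch & Kleinberg, 2008), the analytic center from interior-point theory, and a splitting like Peetre's $K$-functional (Bergh & Löfström, 1976). To our knowledge, Lemma 3.2 and the resulting exact control of singular values are new.

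### 3.2 Solving Spectrally Constrained Problems

Lemma 3.3 does not refer to the form of the regularizer, so the same cells handle hard constraints.

**Theorem 3.3** *Let $\mathcal S$ consist of the matrices of rank at most $r$ with $\|X\|_*\le\nu$, or of those with $\sigma_i(X)\le\nu_i$ for all $i\le r$. Here $\nu>0$, or $\nu_1\ge\dots\ge\nu_r>0$, are given. Within the time bounds of Theorem 3.1, one can compute $X^*\in\mathcal S$ such that, with probability at least $0.99$,*

$$e(X^*)\le(1+\theta)\min_{X\in\mathcal S}e(X)+\varepsilon.$$

This would not follow from meeting the constraint up to a factor $1+\theta$ and then rescaling. Rescaling can add about $\theta\|\mathcal A(X^*)\|_\ell$ to the loss, which may be arbitrarily larger than the optimum.

## 4 Conclusions and Future Work

We have shown that the active subspace problem can be solved with an error that is any prescribed fraction of the optimal loss term, for both RPCA and LRR. The result is theoretical: the factor $2^{\mathrm{poly}(r/\theta)}$ prevents Algorithm 1 from replacing alternating direction methods in practice. The sampling operators of matrix completion are not covered. We leave open whether the factor $(\log\kappa)^{4r}$ can be removed.

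## A Proof of Lemma 3.1

We first prove a uniform convergence bound.

**Lemma A.1** *Let $(\rho,y)\in\mathbb R^{m'}\times\mathbb R^d$ be finitely supported, with $\|\rho\|_q\le1$ and $|y|\le1$. Let $(\rho_t,y_t)$, $t\le s$, be independent copies. Let $W$ range over the matrices whose rows satisfy $\sum_i|w_i|^q\le1$. Then, for some $c>0$ and with constants depending only on $p,q$,*

$$\mathbb E\sup_W\Big|\frac1s\sum_t\|\rho_t-Wy_t\|_q^p-\mathbb E\|\rho-Wy\|_q^p\Big|=O(s^{-c}).$$

**Proof** Let $\xi_t$ be independent random signs. We use the contraction principle (Ledoux & Talagrand, 1991): for $\Lambda$-Lipschitz functions $\phi_t$ and any bounded set of vectors $a$,

$$\mathbb E\sup_a\sum_t\xi_t\phi_t(a_t)\le\Lambda\,\mathbb E\sup_a\sum_t\xi_ta_t.$$

Put $\alpha=s^{-1/(4q+6)}$ and $H=(q2^q/\alpha)^q/\alpha$. Distinguishing whether $|a|\le\alpha|b|/(q2^{q-1})$ gives

$$\big||a-b|^q-|b|^q\big|\le\alpha(|b|^q+H|a|^q).\tag{5}$$

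Condition on the sample. Let $c_i=\frac1s\sum_t|\rho_{ti}|^q$, so that $\sum_ic_i\le1$, and define

$$T_i(w)=\frac1s\sum_t\xi_t\big(|\rho_{ti}-\langle w,y_t\rangle|^q-|\rho_{ti}|^q\big).$$

If $|w|^q>Hc_i$, then (5) gives $T_i(w)\le(Z_0+3\alpha)|w|^q$, where

$$Z_0=\sup_{|w|\le1}\frac1s\sum_t\xi_t|\langle w,y_t\rangle|^q\ge0.$$

The contraction principle gives $\mathbb EZ_0\le q/\sqrt s$.

For the remaining $w$, let $Z_i=\sup\{T_i(w):|w|^q\le Hc_i\}\ge0$. By (5), the terms with $|\rho_{ti}|^q>H^2c_i$ contribute at most $2\alpha c_i$. In the other terms, both $|\rho_{ti}|$ and $|w|$ are at most $a=(H^2c_i)^{1/q}$. Those terms are $q(2a)^{q-1}$-Lipschitz in $\langle w,y_t\rangle$. Hence

$$\mathbb EZ_i\le\big(2\alpha+q2^{q-1}H^2/\sqrt s\big)c_i=O(\alpha)c_i.$$

For every admissible $W$, we have $\sum_iT_i(w_i)\le Z_0+3\alpha+\sum_{i\ge1}Z_i$. Therefore

$$\mathbb E_\xi\sup_W\frac1s\sum_t\xi_t\|\rho_t-Wy_t\|_q^q=O(\alpha).$$

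On $[0,2^q]$, the function $\phi(u)=\max(u,\sqrt\alpha)^{p/q}$ is $O(\alpha^{-1/2})$-Lipschitz and is within $\alpha^{p/(2q)}$ of $u^{p/q}$. Apply symmetrization and contraction to $\pm\phi$, centering the process at $W=0$, where the expected deviation is $O(s^{-1/2})$. This bounds the expectation in the lemma by $O(\sqrt\alpha+\alpha^{p/(2q)})$. ∎

**Proof** (of Lemma 3.1) Compute a positive dyadic probability vector $\beta$ with $\|R_j\|_q^p\le2\beta_j\|R\|_\ell^p$.

For the analysis, let $Y^j$ be the $j$-th row of $Y$, and let $\pi_j$ be proportional to $\beta_j+|Y^j|^p$. The normalizing constant is at most $(3d)^p$. Put $\zeta=(\eta/3)^p/2$, and call $j$ *light* if $\beta_j\le\zeta\pi_j$. Setting the light columns of $R$ to zero gives a matrix $R'$ with $\|R-R'\|_\ell\le\eta/3$.

Draw $j\sim\pi$ and set $(\rho,y)=\pi_j^{-1/p}(R'_j,Y^j)$. Then $\|\rho\|_q\le6d$, $|y|\le3d$, and

$$\mathbb E\|\rho-Wy\|_q^p=\|R'-WY^T\|_\ell^p.$$

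Take $s$ independent copies, scaled by $s^{-1/p}$, as the columns of $\tilde R$ and the rows of $\tilde Y$. Apply Lemma A.1 to $\rho/(6d^2M)$, $y/(6d)$ and $W/(dM)$. Use Markov's inequality and $|a^{1/p}-b^{1/p}|\le|a-b|^{1/p}$. For a suitable $s=\mathrm{poly}(dM/\eta)$, with probability at least $1/2$, the required inequality holds with $2\eta/3$ in place of $\eta$. The columns of $\tilde Y$ have $\ell_p$-norm at most $3d$.

Column $t$ of $\tilde R$ is a nonnegative multiple of some $R_{j_t}$. If the sampled index is light, the multiple is zero, and we may redraw $j_t$ from $\beta$. The law of $j_t$ is then at most $(1+1/\zeta)\beta$. Consequently, a tuple drawn from $\beta^{\otimes s}$ admits suitable multiples and a suitable $\tilde Y$ with probability at least $\frac12(1+1/\zeta)^{-s}$.

The procedure draws $\lceil2(1+1/\zeta)^s\rceil$ tuples. For each, it enumerates the column lengths of $\tilde R$ in $[0,6d]$ and the entries of $\tilde Y$ in $[-3d,3d]$. It keeps only those $\tilde Y$ with column norms $O(d)$. A rational grid of mesh $1/\mathrm{poly}(dM/\eta)$ adds error at most $\eta/3$. ∎

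## B Proof of Lemma 3.2

We need the following form of the construction of Awerbuch & Kleinberg (2008).

**Lemma B.1** *Let $\mathcal C$ be the unit ball of a norm on a rational subspace. Assume that the norm can be evaluated in polynomial time and is within an exponential factor of the Euclidean norm. Given a rational linear map $T$ of rank $k$ on this subspace, one can find $w_1,\dots,w_k\in\mathcal C$ in polynomial time such that every $w\in\mathcal C$ satisfies $Tw=\sum_it_iTw_i$ with $|t_i|\le4$.*

**Proof** Start with rational elements of $\mathcal C$ whose images form a basis of the range. For each coordinate $t_i$, use (T1) to find $w\in\mathcal C$ attaining at least half of its maximum. If the value exceeds $2$, replace $w_i$ by $w$. Each replacement at least doubles the absolute determinant, so there are polynomially many. When none is possible, every coordinate is at most $4$ in absolute value on $\mathcal C$. ∎

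We call $(w_i)$ a *spanner* of $\mathcal C$ for $T$. Note that (T1) also evaluates $N^\circ$.

**Proof** (of Lemma 3.2) Put $\omega=\eta/\kappa$ and $c=11d^2$.

**Step 1: one subspace for each scale.** For each power of two $\delta\in[\omega/d,3d\kappa]$, define

$$\mathcal K_\delta=\{(x,g)\in\mathcal H^2:\ N(x)\le1,\ N^\circ(g)\le1,\ x+\delta^2g\in\mathcal F\}.$$

Compute a spanner $(x_i,g_i)$ of $\mathcal K_\delta$ for the map $(x,g)\mapsto x+\delta^2g$. Let $\mathcal F_\delta=\mathrm{span}(x_i)$, which has dimension at most $d$.

For $(x,g)\in\mathcal K_\delta$, we can write $x+\delta^2g=x'+\delta^2g'$ with $x'\in\mathcal F_\delta$ and $N(x'),N^\circ(g')\le4d$. Then

$$|x-x'|^2=\delta^2\langle x-x',g'-g\rangle\le\delta^2(1+4d)^2.$$

In Euclidean distance, this gives

$$\mathrm{dist}(x,\mathcal F_\delta)\le5d\delta\qquad\text{for all }(x,g)\in\mathcal K_\delta.\tag{6}$$

**Step 2: creating slack in the Gram matrix.** This step is used only in the analysis. Fix $U$ with $N(U)\le1$. Consider all $S\in\mathcal H^d$ with

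$$\Pi_{\mathcal F}S=\Pi_{\mathcal F}U,\qquad N(S)\le2,\qquad\Delta:=U^TU+\omega^2I-S^TS\succeq0,$$

and choose one that maximizes $\det\Delta$. Since $S=U$ is allowed, the maximizer has $\Delta\succ0$.

The gradient of $\log\det\Delta$ is $-2S\Delta^{-1}$. The affine constraint meets the interior of the ball $N(S)\le2$ at $U$, so their normal cones add. The optimality condition therefore gives $G=[g_1,\dots,g_d]$ with

$$S\Delta^{-1}+G\in\mathcal F^d,\qquad\langle G,S\rangle=2\gamma,\qquad\gamma=\sum_lN^\circ(g_l).$$

Let $W=U-S$. Its columns are orthogonal to $\mathcal F$, and $\langle G,U\rangle\le\gamma$. Hence $\langle W,S\Delta^{-1}\rangle=-\langle W,G\rangle\ge\gamma$. Multiply the identity

$$\Delta=\omega^2I+W^TW+W^TS+S^TW$$

by $\Delta^{-1}$ and take traces. We obtain

$$d\ge\omega^2\,\mathrm{tr}(\Delta^{-1})+\mathrm{tr}(W\Delta^{-1}W^T)+2\gamma.\tag{7}$$

Write $\Delta=O\,\mathrm{diag}(\mu_l^2)\,O^T$, with $O=[o_1,\dots,o_d]$ orthogonal and $\mu_l>0$. By (7),

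$$\mu_l\ge\omega/\sqrt d,\qquad|Wo_l|\le\sqrt d\,\mu_l,\qquad N^\circ(Go_l)\le d/2.$$

Also $\mu_l^2\le d\kappa^2+1$. Thus the power of two $\delta_l\in[\mu_l,2\mu_l)$ is one of the scales of Step 1.

We have $So_l+\mu_l^2Go_l\in\mathcal F$ and $N(So_l)\le2d$. It follows that $(So_l,(\mu_l/\delta_l)^2Go_l)\in2d\,\mathcal K_{\delta_l}$. By (6), $\mathrm{dist}(So_l,\mathcal F_{\delta_l})\le10d^2\delta_l$.

Let $\Pi$ be the projector onto $\mathcal F+\sum_l\mathcal F_{\delta_l}$, let $\Sigma=\mathrm{diag}(\delta_l)$, and put

$$Z=\big((1-\eta)U+\eta S\big)O.$$

Its columns $z_l=So_l+(1-\eta)Wo_l$ satisfy

$$z_l\in\mathcal C_l:=\{z\in\mathcal H:\ N(z)\le c,\ |z-\Pi z|\le c\delta_l\}.$$

Matrix convexity of $Z\mapsto Z^TZ$ and the bound $\mu_l>\delta_l/2$ give

$$Z^TZ\preceq O^TU^TUO+\omega^2I-\tfrac\eta4\Sigma^2.\tag{8}$$

The last term will absorb the rounding errors of the next step.

**Step 3: the list.** Enumerate $(\delta_1,\dots,\delta_d)$. Each choice determines $\Pi$, $\Sigma$ and the bodies $\mathcal C_l$. Compute a spanner $(w_{li})_i$ of each $\mathcal C_l$ for $\Pi$. It has at most $d+d^2$ elements. For $T\in\mathcal H^d$, define

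$$\Gamma(T)=\Sigma^{-1}T^T(I-\Pi)T\,\Sigma^{-1}.$$

On a grid of mesh $\zeta=\eta/\mathrm{poly}(d)$, enumerate:

- numbers $\hat t_{li}\in[-4,4]$;
- a symmetric $d\times d$ matrix $\hat\Gamma$ with entries in $[-c^2,c^2]$;
- a $d\times d$ matrix $\hat O$ with entries in $[-1,1]$.

For each choice, consider the convex program in $T=[T_1,\dots,T_d]$:

$$\min_T\ h(T\hat O^T),\quad\text{s.t.}\quad\Pi T_l=\sum_i\hat t_{li}\Pi w_{li}\ \ (l\le d),\quad N(T)\le2c,\quad\Gamma(T)\preceq\hat\Gamma+\tfrac\eta{16}I.\tag{9}$$

If it is feasible, (T1) returns $\hat Z$ that satisfies the equations, has $N(\hat Z)\le3c$ and $\Gamma(\hat Z)\preceq\hat\Gamma+\frac\eta8I$, and has objective at most the minimum plus $\eta$. Whenever a point satisfying these relaxed constraints is returned, list

$$\hat U=\hat Z\hat O^T,\qquad\mathcal Q=\mathcal F+\mathrm{span}(w_{li})+\mathrm{range}(\hat Z).$$

The number of choices, the dimension of $\mathcal Q$ and the bound on $N(\hat U)$ are as claimed.

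**Step 4: a successful choice.** Take the scales from Step 2. Write $\Pi z_l=\sum_it_{li}\Pi w_{li}$ with $|t_{li}|\le4$. Choose $\hat t,\hat\Gamma,\hat O$ entrywise within $\zeta$ of $t,\Gamma(Z),O$.

Let $C$ have columns $\sum_i(\hat t_{li}-t_{li})w_{li}$. Its $l$-th column lies in $2d^2\zeta\,\mathcal C_l$. Thus both $N(C)$ and the column lengths of $(I-\Pi)C\Sigma^{-1}$ are at most $2d^2c\zeta$. We choose $\zeta$ small enough that:

- $N(C)\le\eta$ and $\|\hat\Gamma-\Gamma(Z)\|\le\eta/32$;
- $\|\Gamma(T\pm C)-\Gamma(T)\|\le\eta/32$ whenever the diagonal entries of $\Gamma(T)$ are at most $c^2+1$.

Then $Z+C$ is feasible for (9). Since $ZO^T=U-\eta W$ and $N(W)\le3$,

$$h(\hat U)\le h\big((Z+C)\hat O^T\big)+\eta\le h(U)+\Lambda\,\mathrm{poly}(d)\,\eta.$$

Now let $Z'=\hat Z-C$. We have $\Pi Z'=\Pi Z$ and $\Gamma(Z')\preceq\Gamma(Z)+\frac\eta4I$. Therefore $Z'^TZ'\preceq Z^TZ+\frac\eta4\Sigma^2$. The matrix $U'=Z'O^T$ has columns in $\mathcal Q$, and by (8) it satisfies

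$$\Pi_{\mathcal F}U'=\Pi_{\mathcal F}U,\qquad U'^TU'\preceq U^TU+\omega^2I,\qquad N(U'-\hat U)\le\mathrm{poly}(d)\,\eta.\tag{10}$$

**Step 5: the contraction.** Let a subscript $\perp$ denote the component orthogonal to $\mathcal F$. By (10),

$$|U'_\perp v|^2\le|U_\perp v|^2+\omega^2|v|^2\qquad\text{for all }v\in\mathbb R^d.$$

So $(U_\perp v,\omega v)\mapsto U'_\perp v$ is a contraction from a subspace of $\mathcal H\oplus\mathbb R^d$ into $\mathcal Q\cap\mathcal F^\perp$. Extend it by zero on the orthogonal complement, and call the extension $P_0$. Define

$$Px=\Pi_{\mathcal F}x+P_0(x_\perp,0).$$

The two summands are orthogonal, so $P$ is a contraction into $\mathcal Q$. It fixes $\mathcal F$. Finally, $(U'-PU)v=P_0(0,\omega v)$, which gives $N(U'-PU)\le\kappa\omega=\eta$. Together with (10), this proves the lemma. ∎

## C Proof of Lemma 3.3

**Proof** The matrix $T=(X-B_k)/(2\tau_k)$ has rank at most $d$, and $\|\mathcal A(T)\|_\ell\le1$. By Auerbach's lemma, its column space has a basis $(u_l)$ with $N_1(u_l)=1$ whose coordinate functionals have norm one. By the Hahn–Banach theorem, these functionals have the form $u\mapsto\phi_l^TA_1u$, with $\phi_l$ in the dual unit ball of $\ell_q$.

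Put $v_l=T^TA_1^T\phi_l$. Then $N_2(v_l)=\|\mathcal A(T)^T\phi_l\|_p\le1$. After padding with zero columns,

$$X=B_k+2\tau_kUV^T,\qquad N_1(U)\le1,\qquad N_2(V)\le1.$$

Write $g(U,V)=\|R-2\mathcal A(UV^T)\|_\ell$. With the stated probability, Step 1 of the algorithm contains a pair that works for $Y=2A_2V$. The functions in Steps 2 and 3 are $\mathrm{poly}(r)$-Lipschitz. Two applications of Lemma 3.2 give $(\mathcal Q_1,\hat U,P_1)$ and $(\mathcal Q_2,\hat V,P_2)$ with

$$g(\hat U,V)\le g(U,V)+\mathrm{poly}(r)\eta,\qquad g(\hat U,\hat V)\le g(\hat U,V)+\mathrm{poly}(r)\eta.$$

The first inequality uses the accuracy of the surrogate at both $U$ and $\hat U$, which holds because $N_1(\hat U)\le M$. Hence $e(\hat X)\le e(X)+\mathrm{poly}(r)\eta\tau_k$.

The contractions fix the column and row spaces of $B_k$. Therefore

$$X':=P_1XP_2^T=B_k+2\tau_k(P_1U)(P_2V)^T\in\mathcal Q_1\otimes\mathcal Q_2.$$

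The first expression shows that $\sigma_i(X')\le\sigma_i(X)$ for all $i$. The second, with Lemma 3.2, shows that $\|\mathcal A(X'-\hat X)\|_\ell\le c_0\eta\tau_k$ for a fixed $c_0=\mathrm{poly}(r)$.

Let $(C_i)$ be a spanner, for the identity map, of $\{C\in\mathcal Q_1\otimes\mathcal Q_2:\|\mathcal A(C)\|_\ell\le1\}$. It has at most $16d^6$ elements. Define the *cell* as

$$\Big\{\hat X+\tau_k\sum_it_iC_i:\ |t_i|\le4c_0\eta\Big\}.$$

It contains $X'$, and all its elements have loss at most $e(\hat X)+64d^6c_0\eta\tau_k$. For a suitable $\eta=\theta/\mathrm{poly}(r)$, this is at most $e(X)+\theta\tau_k/8$. ∎

## D Proof of Theorem 3.1

**Proof** We treat Step 4, the error, and the two time bounds in turn.

**Implementation of Step 4.** A matrix in $\mathcal Q_1\otimes\mathcal Q_2$ has rank at most $r$ and nuclear norm at most $\nu$ exactly when it equals $F_1F_2^T$ with

$$F_i\in\mathcal Q_i^r,\qquad\|F_1\|_F^2+\|F_2\|_F^2\le2\nu.\tag{11}$$

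Together with membership in a cell, this is a quadratic system of size $\mathrm{poly}(r)$. Apply (T2), bisecting on $\nu\in[0,\lambda\tau_0]$.

Round the factors to a fixed number $\mathrm{poly}(L)$ of bits in fixed rational bases of $\mathcal H_1,\mathcal H_2$. This preserves the rank bound and prevents bit lengths from growing across iterations. Choose the precision so that bisection and rounding add at most $\varepsilon/4$ to the nuclear norm and $\theta\tau_K/16$ to the loss. Make the selection in Step 5 accurate to $\tau_K/16$, and the final selection accurate to $\varepsilon/2$.

**The error.** Let $X^g=Q^gJ^g$ and $e^g=\|E^g\|_\ell$. Comparison with the zero matrix gives $e^g\le\tau_0$ and $\|X^g\|_*\le\lambda\tau_0$. Let $k^*$ be the first $k\le K$ with $\tau_k<4e^g$, or $K$ if there is none. Then $e^g\le\tau_k$ for all $k\le k^*$.

Suppose that $k\le k^*$ and $e(B_k)\le\tau_k$, as is true for $k=0$. If Lemma 3.3 succeeds for $X^g$, then iteration $k$ produces a candidate $X_k$ with

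$$\|X_k\|_*\le\|X^g\|_*+\varepsilon/4,\qquad e(X_k)\le e^g+3\theta\tau_k/16.$$

If $k<k^*$, it follows that $e(B_{k+1})\le e^g+\tau_k/4\le\tau_{k+1}$.

Each iteration uses fresh randomness. Thus, with probability at least $0.99$, all iterations through $k^*$ succeed. Either $\tau_{k^*}<4e^g$ or $\lambda\tau_{k^*}\le\varepsilon$. In both cases,

$$f(X_{k^*})\le f^g+\theta\lambda e^g+\varepsilon/2,$$

which proves (4).

**The general running time.** There are $\mathrm{poly}(L)$ iterations. Each run of Lemma 3.1 leads to $2^{\mathrm{poly}(r/\theta)}(\log\kappa)^{2d}$ choices. Each choice costs $2^{\mathrm{poly}(r/\theta)}\mathrm{poly}(L)$ by (T1) and (T2).

**The running time for RPCA.** Here $\kappa=O(\sqrt{m+n})$, so $(\log\kappa)^{4r}\le2^{O(r^2)}(mn)^{o(1)}$. The number of iterations and the required precision are at most $b'=\mathrm{poly}(b,\log mn,r/\theta)$.

All constructed subspaces have dimension $\mathrm{poly}(r)$, and we keep their bases with common denominators. Linear algebra and evaluations of $e$ and $f$ then cost $mn\,\mathrm{poly}(b')$. It remains to solve each convex program within the same bound.

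The spanner of a cell needs only programs in $\mathrm{poly}(r)$ variables. The same is true of $\mathcal K_\delta$, whose image is

$$\Big\{u\in\mathcal F:\ \sum_i\max(|u_i|-\delta^2,0)\le1\Big\}.$$

A preimage is obtained by soft thresholding.

For (9) and the spanners of $\mathcal C_l$, we use Lagrangian decomposition with primal recovery (cf. Nemirovski et al., 2010). After bisection on the objective, the task is to minimize the total violation $\max_{\mu\in\mathcal M}\langle\mu,F(z)\rangle$ over a box. Here $F$ has $\mathrm{poly}(r)$ components. The set $\mathcal M$ is a product of intervals and, for (9), the matrix interval between $0$ and $I$. Each function $\langle\mu,F(\cdot)\rangle$ is convex.

Run the ellipsoid method on $\mu\mapsto\min_z\langle\mu,F(z)\rangle$, using $F(z_t)$ at near-minimizers $z_t$ as approximate supergradients. This takes $\mathrm{poly}(b')$ calls. The same run is valid for $\mu\mapsto\min_t\langle\mu,F(z_t)\rangle$, so the two maxima agree to the working accuracy. By the minimax theorem, a convex combination of the $z_t$ is near-optimal. Its weights solve a program in $\mathrm{poly}(b')$ variables. An exponentially small orthogonal correction makes the linear equations exact.

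Finally, each call costs $mn\,\mathrm{poly}(b')$:

- In (9), substitute the prescribed value of $\Pi T$ into $\Gamma(T)=\Sigma^{-1}(T-\Pi T)^T(T-\Pi T)\Sigma^{-1}$. The Lagrangian then separates over the rows of $T$. Each part has $d$ variables and involves one row of $\tilde R$ or one column of $R$.
- For $\mathcal C_l$, write $|z-\Pi z|^2=\min_{v\in\mathrm{range}(\Pi)}|z-v|^2$. For fixed $v$, the Lagrangian separates over the coordinates of $z$. Its minimum is convex in $v$, which has $\mathrm{poly}(r)$ coordinates.

In both cases (T1) gives the required bound. ∎

## E Proof of Theorem 3.2

**Proof** We use the truncation argument of Liu & Yan (2012). The output is feasible for (1), so $f^o\le f^*$. Since $X_r^o$ has rank at most $r$,

$$f^g\le f(X^o_r)\le f^o-\sum_{i>r}\sigma_i+\lambda\|\mathcal A(X^o-X_r^o)\|_\ell.$$

Combine this with (4). The last assertion is the Cauchy–Schwarz inequality. ∎

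## F Proof of Theorem 3.3

**Proof** Run Algorithm 1 with $\lambda=1$. In Step 4, search each cell for any element of $\mathcal S$. At the end, return the candidate of smallest loss.

For a nuclear norm bound, the search uses (11). For individual bounds, the elements of $\mathcal S\cap(\mathcal Q_1\otimes\mathcal Q_2)$ are exactly

$$F_1\,\mathrm{diag}(\nu_1,\dots,\nu_r)\,F_2^T,\qquad F_i\in\mathcal Q_i^r,\qquad F_i^TF_i+G_i^TG_i=I,$$

where $G_1,G_2$ are auxiliary $r\times r$ matrices. Both systems are quadratic, so (T2) applies. Multiply the approximate factors by $1-2^{-b'}$, with $b'$ of the polynomial size used in Appendix D, and use a finer precision for solving and rounding. The candidate then lies exactly in $\mathcal S$, and its loss changes by at most $\theta\tau_K/16$.

Let $X$ minimize $e$ over $\mathcal S$. Since $0\in\mathcal S$, we have $e(X)\le\tau_0$. The matrix $X'$ of Lemma 3.3 belongs to $\mathcal S$, so the search succeeds in its cell. The induction and the time bounds of Appendix D now apply with $X$ in place of $X^g$. ∎
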